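# MULTISTEP APPROXIMATIONS TO SMOOTH COERCIVE CONTROL PROBLEMS: THE THIRD ORDER BARRIER AND ITS REMOVAL BY A PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-stable linear multistep schemes of order $b$ on a uniform grid are applied to unconstrained control problems with smooth data, a smooth solution and a coercive second variation. If the scheme is strongly stable, its weights satisfy a positivity condition, and the starting data are accurate to order $b$, then a discrete local minimizer converges with order $\min\{b,3\}$ outside a terminal layer. This worst case rate is shown to be exact for each such scheme. Degenerate schemes aside, both conditions on the scheme are necessary for convergence on all such problems. The barrier is then removed by adding to the cost a vanishing multiple of $\int|u^{(s)}|^2$, where $s>b$. For every zero-stable scheme, the Milne schemes included, the penalized problem has a local minimizer that is accurate to order $bs/(s+b)$ on the whole interval and to the full order $b$ outside two layers whose width tends to zero. Extrapolation across these layers gives order $b$ everywhere.

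## 1. Introduction

This paper concerns multistep approximations to the problem

$$\text{Minimize }\{J(u)=\varphi(x(1)):\ \dot x(t)=f(x(t),u(t)),\ x(0)=z\},\tag{1}$$

where $x(t)\in R^n$ and $u(t)\in R^{n'}$. An integral cost, or an explicit dependence on time, is included by adding a component to the state. In the discrete problem, the differential equation gives way to a multistep scheme of order $b$ with grid interval $h$, and the grid values of the control are the unknowns. We ask how much of the order $b$ survives the minimization.

Hager [5, Theorem 2.1] bounded the control error by $O(h^l)$ away from the last few grid points. Here $l$ is the least of $3$, $b$, and the order to which the discrete costate is started at $t=1$. His theorem assumes four properties of the discrete Hessian. They are verified in [5] for a scalar example, and one of them can fail when the running cost contains a product $xu$. His computations suggested that 3 is the true limit and that the Milne schemes do not converge.

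For Runge–Kutta schemes, a theory based on coercivity and positive weights was later developed by Hager [6], and the order conditions were extended by Bonnans and Laurent-Varin [3]. For multistep schemes, later work has dealt mainly with the consistency of the discrete costate; see Sandu [14], Beigel, Mommer, Wirsching and Bock [2], and Albi, Herty and Pareschi [1]. Xu, Chen and Li [16] recover a second order gradient from the leapfrog scheme by postprocessing. Lang and Schmitt [9] construct two-step Peer methods with special end steps, subject to extra order and positivity conditions.

Two assumptions are made throughout. Write $A=f_x$ and $B=f_u$, evaluated along $(x^*,u^*)$.

**(A1)** The functions $f,\varphi$ and the control $u^*$ are $C^\infty$. The trajectory $x^*$ and costate $p^*$ of $u^*$ satisfy

$$\dot p^*=-A^Tp^*,\qquad p^*(1)=\nabla\varphi(x^*(1)),\qquad B^Tp^*=0.\tag{2}$$

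**(A2)** Let $Q,S,R$ be the $xx$, $ux$ and $uu$ blocks of the Hessian of $p^*(t)^Tf$ along $(x^*,u^*)$. There is $c>0$ such that

$$J''(u^*)[w,w]=\xi(1)^T\varphi''(x^*(1))\xi(1)+\int_0^1(\xi^TQ\xi+2w^TS\xi+w^TRw)\,dt\ \ge\ c\|w\|_{L^2}^2\tag{3}$$

for all $w\in L^2$, where $\dot\xi=A\xi+Bw$ and $\xi(0)=0$.

Concentrating $w$ near a point shows that $R(t)\ge cI$. The convergence theorems are local, so in proving them we cut off $f$ and $\varphi$ far from the optimal path and assume that all their derivatives are bounded. The discrete state is then uniquely defined for small $h$.

In §2, the rate $\min\{b,3\}$ is derived from (A1), (A2) and two explicit conditions on the scheme, with no hypothesis on the discrete Hessian or costate. The leading term of the boundary layer is also found. In §4, the rate is proved to be exact, and the two conditions are proved to be necessary for nondegenerate schemes.

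The principal result, Theorem 3.1, passes the barrier. After a small smoothing term is added to the cost, *every* zero-stable scheme attains its full order $b$ away from the endpoints. Neither strong stability, nor positive weights, nor given starting values are required. In particular, the 3-point and 5-point Milne schemes attain orders 4 and 6.

The idea of curing a discretization by a penalty has appeared before. The closest precedent known to us is that of Liu and Wang [10], who use $H^1$ terms to suppress the oscillations caused by Simpson's rule in an elliptic control problem, and report second order accuracy. Harzer, De Schutter and Diehl [7] penalize an estimate of the integration error. Among our tools, the weights (5) are those of convolution quadrature [11]. The kernel in §3 is the equivalent kernel of spline smoothing [15], where boundary effects are familiar [13]. The passage from a global to an interior estimate follows the idea of Nitsche and Schatz [12].

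## 2. Multistep schemes

With $h=1/N$ and $t_k=kh$, the schemes have the form

$$\sum_{j=0}^r\alpha_jy_{k+j}=h\sum_{j=0}^r\beta_jf(y_{k+j},v_{k+j}),\qquad 0\le k\le N-r,\tag{4}$$

with real coefficients and $\alpha_r\ne0$. Put $\rho(\zeta)=\sum\alpha_j\zeta^j$ and $\sigma(\zeta)=\sum\beta_j\zeta^j$. The scheme is always assumed to have order $b\ge1$ and to be *zero-stable*: the zeros of $\rho$ lie in the closed unit disk, and those on the circle are simple. Its *weights* $\omega_m$ are bounded, and are given by

$$\omega(\zeta)=\frac{\sigma(1/\zeta)}{\rho(1/\zeta)}=\sum_{m\ge0}\omega_m\zeta^m,\qquad \omega(e^{-x})=\frac1x+O(x^{b-1}).\tag{5}$$

The second relation expresses the order. Set

$$\mathcal M=\{m:\omega_m\neq0\},\qquad \omega^{(2)}_m=\sum_{i=0}^m\omega_{m-i}\omega_i,\qquad \lambda_m=\omega_m^{(2)}-m\omega_m .$$

In this section we impose two conditions.

**(W1)** *Strong stability*: every zero of $\rho$ other than 1 lies in the open unit disk.

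**(W2)** *Positivity*: $\omega_m\ge0$ for all $m$, and $\mathcal M$ is closed under addition.

Condition (W2) holds if all weights are positive, or if all but $\omega_0=0$ are positive. Table 1 lists some schemes and the interior rates that will be proved for them.

TABLE 1. *Worst case interior convergence rates*

| Scheme | $b$ | $\omega_0,\omega_1,\dots$ | Without penalty | With penalty |
|---|---|---|---|---|
| Trapezoidal | 2 | $\frac12,1,1,\dots$ | 2 | 2 |
| 2-step BDF | 2 | $\omega_m=1-3^{-m-1}$ | 2 | 2 |
| 4-point Adams–Moulton | 4 | $\frac9{24},\frac{28}{24},\frac{23}{24},1,\dots$ | 3 | 4 |
| 4-step Adams–Bashforth | 4 | $0,\frac{55}{24},-\frac4{24},\frac{33}{24},1,\dots$ | no minimizer | 4 |
| 3-point Milne | 4 | $\frac13,\frac43,\frac23,\frac43,\dots$ | no convergence | 4 |
| 5-point Milne | 6 | $\frac{14}{45},\frac{64}{45},\frac{24}{45},\frac{64}{45},\frac{28}{45},\dots$ | no convergence | 6 |

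The starting data $y_k,v_k$, $k<r$, are prescribed and lie within $O(h^b)$ of $x^*(t_k),u^*(t_k)$. The discrete cost is $J_h(v)=\varphi(y_N)$. We write $v^*_k=u^*(t_k)$ and

$$m=N-k,\qquad \nu=\min\{b,3\},\qquad \varepsilon_m=h^\nu+h^2\theta^m,\qquad g=B(1)^TA(1)^Tp^*(1).$$

Here $\theta\in(0,1)$ depends only on the scheme, and it may be increased from line to line to absorb powers of $m$. Constants are independent of $h$ and $k$, and $h$ is small. By (W1), $d_m=\omega_m-1=O(\theta^m)$. Hence $\inf_{\mathcal M}\omega_m>0$.

The analysis runs as follows. At $v^*$ the gradient has a terminal layer of size $h$. An explicit change of the last controls cancels the layer, and a moment identity shows that this change disturbs the interior only by $O(h^\nu)$. A pointwise bound for the inverse Hessian then gives the error. When $b=1$, read $\lambda_m$ as zero in the proof; the true $\lambda_m$ are then bounded, so the final statement is unaffected.

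**Step 1.** *The gradient.* Solving the linear recurrence on the left of (4) gives

$$y_k=z_k+h\sum_{j=r}^k\omega_{k-j}f(y_j,v_j),\qquad r\le k\le N,\tag{6}$$

where $z_k$ depends only on the starting data. Use the inner product $\langle v,w\rangle=h\sum v_k^Tw_k$, its norm $\|\cdot\|_2$, and the norms $\|w\|_1=h\sum|w_k|$ and $\|w\|_\infty=\max|w_k|$. Linearizing (6) and transposing, we find that the gradient $G$ of $J_h$ is

$$G_k(v)=f_u(y_k,v_k)^Tq_k,\qquad q_k=\omega_{N-k}\nabla\varphi(y_N)+h\sum_{j=k}^N\omega_{j-k}f_x(y_j,v_j)^Tq_j.\tag{7}$$

By (W2) and induction on $m$, $q_k=0$ for $m\notin\mathcal M$. For these $m$ we have $\lambda_m=0$, and the cost is independent of $v_k$. We fix such controls at $v_k^*$ and remove them from the unknowns.

The discrete Gronwall inequality will be used in the form

$$|e_k|\le\tau_k+Ch\sum_j|e_j|\ \text{ for all }k\quad\Longrightarrow\quad|e_k|\le C'\Big(\tau_k+h\sum_j\tau_j\Big).\tag{8}$$

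Here $\tau_k\ge0$, and both sums run over $j\le k$, or both over $j\ge k$.

By (8), the derivatives of $y$ and $q$ in a direction $w$ are $O(\|w\|_1)$ in the maximum norm. Thus $G'(v)=D(v)+K(v)$, where $D$ is block diagonal with blocks $\nabla_u^2(q_k^Tf)(y_k,v_k)$, and $\|Kw\|_\infty\le C\|w\|_1$. A second differentiation shows that $G'$ is Lipschitz in the maximum norm, uniformly in $h$. Since $G'$ is symmetric, the operator norms satisfy $\|G'(v)-G'(\tilde v)\|_2\le C\|v-\tilde v\|_\infty$ as well.

**Step 2.** *The gradient at $v^*$.* At $\zeta=e^{-x}$, the generating functions of $d_m$ and $\lambda_m$ are

$$\omega(e^{-x})-\frac1{1-e^{-x}}\qquad\text{and}\qquad\omega(e^{-x})^2+\frac d{dx}\omega(e^{-x}).$$

By (5), the first is $-\frac12-\frac x{12}+O(x^2)+O(x^{b-1})$, and the second is $O(x^{b-2})$. Together with (W1), this gives

$$\sum d_m=-\tfrac12,\ \ \lambda_m=O(\theta^m)\quad(b\ge2);\qquad \sum md_m=\tfrac1{12},\ \ \sum\lambda_m=0\quad(b\ge3).\tag{9}$$

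Since $\sum_{i\le m}\omega_{m-i}\lambda_i=\sum_{i\ge0}\lambda_i+O(\theta^m)$, it follows that

$$h^2\sum_{i=0}^m\omega_{m-i}\lambda_i=O(\varepsilon_m).\tag{10}$$

We claim that, for smooth $\psi$,

$$h\sum_{i=0}^m\omega_{m-i}\omega_i\psi(ih)=\omega_m\int_0^{mh}\psi\,dt+h\lambda_m\psi(0)+O(\varepsilon_m).\tag{11}$$

For $b=1$, this follows from the decay of $d_m$. Let $b\ge2$. The formula is exact for constants, so assume $\psi(0)=0$, and extend $\psi$ to $R$ with bounded derivatives. Use $\omega_{m-i}\omega_i=1+d_i+d_{m-i}+d_id_{m-i}$ and $|\psi(t)|\le C|t|$. The left side becomes

$$h\sum_{i=0}^m\psi(ih)+h\sum_{i\ge0}d_i\,[\psi(ih)+\psi(mh-ih)]+O(h^2\theta^m).$$

By the Euler–Maclaurin formula, the first sum is

$$\int_0^{mh}\psi\,dt+\frac h2[\psi(0)+\psi(mh)]+\frac{h^2}{12}[\psi'(mh)-\psi'(0)]+O(h^3).$$

By Taylor's formula and (9), the second sum cancels the two end terms up to $O(h^\nu)$. Finally, $d_m\int_0^{mh}\psi=O(h^2\theta^m)$. This proves (11).

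Let $y^*,q^*$ be generated by $v^*$. The classical convergence theorem [8, Chap. 5] gives $y_k^*=x^*(t_k)+O(h^b)$. Insert the sequence

$$\omega_mp^*(t_k)+h\lambda_mA(1)^Tp^*(1)$$

into the equation (7) for $q^*$. Its first term is handled by (11) with $\psi(t)=(A^Tp^*)(1-t)$, whose integral over $[0,mh]$ is $p^*(t_k)-p^*(1)$. Its second term is handled by (10), after $A(t_j)$ is replaced by $A(1)$ at a cost of $O(h^3)$. The residual is $O(\varepsilon_m)$. Since $h\sum\varepsilon_m=O(h^\nu)$, (8) shows that the sequence is within $O(\varepsilon_m)$ of $q_k^*$. Using $B^Tp^*=0$, we obtain

$$q^*_k=\omega_mp^*(t_k)+O(h),\qquad G_k(v^*)=h\lambda_mg+O(\varepsilon_m).\tag{12}$$

**Step 3.** *Cancellation of the layer.* Define $\hat v_k=v_k^*+ha_m$, where $a_m=-(\lambda_m/\omega_m)R(1)^{-1}g$ for $m\in\mathcal M$ and $a_m=0$ otherwise. Let $\hat y,\hat q$ be generated by $\hat v$.

From (6) and (8), $\hat y_k-y_k^*=O(h^2\theta^m)$. Returning to (6) with $k=N$ and using (9),

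$$\hat y_N-y_N^*=-h^2B(1)R(1)^{-1}g\sum_m\lambda_m+O(h^3)=O(h^\nu).$$

With $i=N-j$, the first relation in (12) gives

$$[f_x(\hat y_j,\hat v_j)-f_x(y_j^*,v_j^*)]^Tq_j^*=-h\lambda_iS(1)^TR(1)^{-1}g+O(h^2\theta^i).$$

Now subtract the equations for $\hat q$ and $q^*$. By the last two displays and (10), the forcing term is $O(\varepsilon_m)$. Thus $\hat q_k-q_k^*=O(\varepsilon_m)$ by (8), and

$$G_k(\hat v)=G_k(v^*)+h\omega_mR(1)a_m+O(\varepsilon_m)=O(\varepsilon_m).\tag{13}$$

**Step 4.** *The Hessian $H=G'(v^*)$.* If $\eta$ is the derivative of $y$ in the direction $w$, then

$$\langle w,Hw\rangle=\eta_N^T\varphi''(y_N^*)\eta_N+h\sum_k\nabla^2(q_k^{*T}f)(y_k^*,v_k^*)[(\eta_k,w_k),(\eta_k,w_k)].$$

Let $\tilde w$ equal $\omega_m^{1/2}w_k$ on $(t_{k-1},t_k]$ for $k\ge r$, and zero elsewhere. Let $\xi$ be its linearized state, as in (3).

The sequence $d_m$ is summable, and $h\|w\|_\infty\le h^{1/2}\|w\|_2$. Hence the values $\xi(t_k)$ satisfy the linearization of (6) up to $O(h^{1/2}\|w\|_2)$. By (8), they are within the same order of $\eta_k$. Inserting this and (12) above, we find

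$$\langle w,Hw\rangle=J''(u^*)[\tilde w,\tilde w]+O(h^{1/2})\|w\|_2^2\ \ge\ c'\|w\|_2^2.\tag{14}$$

The blocks of $D=D(v^*)$ are $\omega_mR(t_k)+O(h)$, so their inverses are bounded. Suppose $Hw=\tau$, and put $w'=w-D^{-1}\tau$. Then $Hw'=-KD^{-1}\tau$, and (14) gives $\|w'\|_2\le C\|\tau\|_1$. Therefore $\|w\|_1\le C\|\tau\|_1$. From $Dw=\tau-Kw$ we conclude that

$$|(H^{-1}\tau)_k|\le C(|\tau_k|+\|\tau\|_1).\tag{15}$$

**THEOREM 2.1.** *Assume* (A1), (A2), (W1) *and* (W2), *and let the starting data be accurate to order $b$. For small $h$, the cost $J_h$ has a strict local minimizer $v^h$. It is the only stationary point in a maximum norm ball about $v^*$ whose radius is independent of $h$. For $k\ge r$ with $m=N-k\in\mathcal M$,*

$$v_k^h=u^*(t_k)-h\frac{\lambda_m}{\omega_m}R(1)^{-1}g+O(h^{\nu}+h^2\theta^m),\qquad\nu=\min\{b,3\}.\tag{16}$$

*In particular, the error is $O(h^\nu+h\theta^{N-k})$.*

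*Proof.* By (15) and the Lipschitz bound for $G'$, the map $v\mapsto v-H^{-1}G(v)$ has Lipschitz constant at most $\frac12$ on a fixed ball about $v^*$. Since $G(v^*)=O(h)$, it has a unique fixed point $v^h$ there, and $v^h-v^*=O(h)$. By (14), $J_h$ is strictly convex on the ball if the radius is small enough.

The difference $e=v^h-\hat v$ satisfies $He=-G(\hat v)+O(h\|e\|_\infty)$. By (13) and (15), $\|e\|_\infty=O(h^\nu+h^2)$. The last term in the equation for $e$ is therefore $O(h^\nu)$, and a second use of (15) gives $e_k=O(\varepsilon_m)$. □

For the Adams schemes, $d_m$ has finite support. So does every sequence bounded above by a multiple of $\theta^m$. The error is then $O(h^\nu)$ at all but a fixed number of grid points.

## 3. Penalized multistep schemes

Conditions (W1) and (W2) are now dropped, and no starting data are given. We set $v_k=u(t_k)$ for $0\le k\le N$ and complete (4) by

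$$y_k=z+h\sum_{j=0}^{b-1}\Big(\int_0^k\ell_j(x)\,dx\Big)f(y_j,v_j),\qquad0\le k<r,\tag{17}$$

where the $\ell_j$ are the Lagrange polynomials for the nodes $0,\dots,b-1$. Let $J_h(u)=\varphi(y_N)$. Fix an integer $s>b$. The function to be minimized over the Sobolev space $H^s(0,1)$ is

$$\Phi_h(u)=J_h(u)+\frac{\delta^{2s}}2\int_0^1|u^{(s)}|^2dt,\qquad\delta=h^{b/(s+b)}.\tag{18}$$

This is a finite dimensional problem in the grid values $v_k$. Indeed, $J_h$ depends on these alone, so a minimizer is the natural spline of degree $2s-1$ through them [4]. For this spline the integral equals $h^{-2s}(\Delta^sv)^T\mathcal G^{-1}(\Delta^sv)$. Here $\Delta^sv$ is the vector of $s$th differences, and $\mathcal G$ is the banded Gram matrix of the B-splines of order $s$ with unit integral.

The choice of $\delta$ gives

$$(h/\delta)^b=\delta^s,\qquad\delta^{2s}\le\delta^{s+b}=h^b,\qquad h\le\delta^2.\tag{19}$$

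Write $(\cdot,\cdot)$ for the $L^2$ inner product and $\|\cdot\|_{j,q}$ for the norm of $W^{j,q}(0,1)$. Define

$$|w|_q=\sum_{i=0}^b\delta^i\|w^{(i)}\|_{0,q},\qquad\|w\|_\delta^2=\|w\|_{0,2}^2+\delta^{2s}\|w^{(s)}\|_{0,2}^2 .$$

The standard interpolation and Sobolev inequalities, scaled to length $\delta$, give

$$\delta^i\|w^{(i)}\|_{0,2}\le C\|w\|_\delta\quad(i\le s),\qquad\delta^{i+1/2}\|w^{(i)}\|_{0,\infty}\le C\|w\|_\delta\quad(i<s).\tag{20}$$

The penalty suppresses variations of the control on scales shorter than $\delta$. On longer scales, the discrete Hessian is close to the continuous one for any choice of weights. This will give an error $O(\delta^s)$. A local argument then gains $b$ further powers of $\delta$ in the interior.

**Step 1.** *Quadrature estimates.* Let $I_hF$ solve (4) and (17) with $z=0$ and with the values of $f$ replaced by the grid values of $F$. Thus $y=z+I_hf(y,v)$. Zero-stability has two consequences:

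- A sequence that satisfies these equations up to defects differs from $I_hF$ by at most a constant times the sum of the absolute defects.
- $|(I_hF)_k|\le Ch\sum_{j\le\max(k,b-1)}|F_j|$. Hence, by Gronwall's inequality, $e=\tau+I_h(Me)$ with bounded matrices $M_k$ implies $\max|e_k|\le C\max|\tau_k|$.

The defects of the sequence $\int_0^{t_k}F$ vanish when $F$ is a polynomial of degree less than $b$. Taylor's formula with integral remainder, applied on each stencil, therefore gives

$$\Big|(I_hF)_k-\int_0^{t_k}F\Big|\le Ch^j\|F\|_{j,1},\qquad1\le j\le b.\tag{21}$$

Let $\xi[F]$ solve $\dot\xi=A\xi+F$ with $\xi(0)=0$, and let $\eta[F]$ solve $\eta=I_h(A\eta+F)$. Applying (21) to $\dot\xi$,

$$|\eta[F]_k-\xi[F](t_k)|\le Ch^j\|F\|_{j,1},\qquad1\le j\le b.\tag{22}$$

A finer version of (21) is also needed. Since $\sigma(1)=\rho'(1)\neq0$, we may write $\rho(e^x)=x\sigma(e^x)(1-\sum_{j\ge b}\mu_jx^j)$ near $x=0$. For an integer $K$ with $b<K\le2b$, put $\tilde F=F-\sum_{j=b}^{K-1}\mu_jh^jF^{(j)}$. Then

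$$\Big|(I_h\tilde F)_k-\int_0^{t_k}F\Big|\le CE,\qquad E=h^K\|F\|_{K,1}+\sum_{j=b}^{K-1}h^{j+1}|F^{(j)}(0)|.\tag{23}$$

To see this, note that the defects in (4) now vanish for polynomials $F$ of degree less than $K$. Their sum is thus $O(h^K\|F\|_{K,1})$. In (17), replace $F$ by its Taylor polynomial of degree $K-1$ at $0$, which costs no more. The terms of degree less than $b$ have no defect, and the term of degree $j\ge b$ has defect $O(h^{j+1}|F^{(j)}(0)|)$.

**Step 2.** *The gradient at $u^*$.* We prove that, for $b<K\le2b$,

$$|J_h'(u^*)w|\le C\Big[h^b\|w\|_{0,1}+h^K\|w\|_{K,1}+\sum_{i=0}^{K-1}h^{\max(b,i+1)}\big(|w^{(i)}(0)|+|w^{(i)}(1)|\big)\Big].\tag{24}$$

The point is that the term of order $h^b$ contains no interior derivatives of $w$.

By (21), the discrete state of $u^*$ is within $O(h^b)$ of $x^*$. Hence

$$J_h'(u^*)w=p^*(1)^T\eta[Bw]_N+O\Big(h^{b+1}\sum_k|w(t_k)|\Big).$$

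The remainder is covered by (24), because

$$h\sum_k|w(t_k)|\le C(\|w\|_{0,1}+h\|w'\|_{0,1})\le C(\|w\|_{0,1}+h^K\|w\|_{K,1}).$$

Let $\xi=\xi[Bw]$ and $F=\dot\xi=A\xi+Bw$. Differentiating repeatedly gives

$$|F^{(i)}(t)|\le C\Big(\|w\|_{0,1}+\sum_{l\le i}|w^{(l)}(t)|\Big).\tag{25}$$

By (23), linearity and Gronwall's inequality,

$$\eta[Bw]_N=\xi(1)+\sum_{j=b}^{K-1}\mu_jh^j\eta[F^{(j)}]_N+O(E).$$

Since $1\le K-j\le b$, (22) allows each $\eta[F^{(j)}]_N$ to be replaced by $\xi[F^{(j)}](1)$, with total error $O(E)$. By (2), $p^*(1)^T\xi[\psi](1)=(p^*,\psi)$ for every $\psi$, and $(p^*,Bw)=0$. Consequently

$$p^*(1)^T\eta[Bw]_N=\sum_{j=b}^{K-1}\mu_jh^j(p^*,F^{(j)})+O(E).$$

Integrate by parts $j$ times in the $j$th term. With (25), this proves (24).

**Step 3.** *The Hessian.* Let $U=\{u\in H^s:\|u-u^*\|_{b,\infty}\le\epsilon\}$, where $\epsilon$ is small and fixed. For $u\in U$, and for $(q,q')=(2,2)$ or $(\infty,1)$, we claim that

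$$|J_h''(u)[e,w]-J''(u^*)[e,w]|\le C\big(\delta^s+\|u-u^*\|_{0,\infty}\big)\,|e|_q\,|w|_{q'}.\tag{26}$$

The continuous variational equations and Gronwall's inequality bound $|(J''(u)-J''(u^*))[e,w]|$ by $C\|u-u^*\|_{0,\infty}\|e\|_{0,q}\|w\|_{0,q'}$. It remains to compare $J_h''(u)$ with $J''(u)$.

Let $x$ be the trajectory of $u$. Along $(x,u)$, the function $f$ and its partial derivatives are bounded in $W^{b,\infty}$, uniformly on $U$. Thus $y_k-x(t_k)=O(h^b)$ by (21). Moreover, (22) holds with $f_x(x,u)$ in place of $A$. For $j=b$, its right side is at most $C\delta^s|F|_1$ by (19).

Since $h\le\delta$, the $h$-weighted $\ell^q$ norm of the grid values of $w$ is at most $C|w|_q$. It follows that the discrete and continuous first variations of the state satisfy

$$|\eta_{w,k}-\xi_w(t_k)|\le C\delta^s|w|_1 .$$

The continuous second variation solves the linearized equation with forcing $F=f''(x,u)[(\xi_e,e),(\xi_w,w)]$. The Leibniz rule and Hölder's inequality give $|F|_1\le C|e|_q|w|_{q'}$.

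The discrete second variation has forcing $f''(y,v)[(\eta_e,e),(\eta_w,w)]$. By the preceding bounds, this differs from the grid values of $F$ by at most $C\delta^s|e|_q|w|_{q'}$ in the weighted $\ell^1$ norm. Another use of (22) bounds the difference of the second variations by the same quantity. The chain rule for $\varphi$ now gives (26).

**Step 4.** *Existence and a uniform bound.* By (3), (20) and (26), there is $c'>0$ such that $\Phi_h''(u)[w,w]\ge c'\|w\|_\delta^2$ on $U$, provided $\epsilon$ and $h$ are small. The set $U$ is closed and convex in $H^s$. Hence $\Phi_h$ has a unique minimizer $u^h$ on $U$, and $e=u^h-u^*$ satisfies

$$c'\|e\|_\delta^2\le-\Phi_h'(u^*)e=-J_h'(u^*)e-\delta^{2s}(u^{*(s)},e^{(s)}).$$

Take $K=b+1$ in (24). By (19) and (20),

$$|J_h'(u^*)e|\le C\big[h^b+(h/\delta)^{b+1}+(h/\delta)^b\delta^{1/2}\big]\|e\|_\delta\le C\delta^{s+1/2}\|e\|_\delta .$$

One integration by parts gives

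$$\delta^{2s}|(u^{*(s)},e^{(s)})|\le C\delta^{2s}\|e^{(s-1)}\|_{0,\infty}\le C\delta^{s+1/2}\|e\|_\delta.$$

Thus $\|e\|_\delta\le C\delta^{s+1/2}$, and (20) yields

$$\|e^{(i)}\|_{0,\infty}\le C\delta^{s-i}\quad(0\le i<s),\qquad\|e^{(s)}\|_{0,2}\le C\delta^{1/2}.\tag{27}$$

Since $s>b$, the point $u^h$ is interior to $U$ for small $h$, so $\Phi_h'(u^h)=0$. Write $J_h'(u^h)-J_h'(u^*)$ as the integral of $J_h''$ along the segment from $u^*$ to $u^h$. Apply (26) with $(q,q')=(\infty,1)$ and $|e|_\infty\le C\delta^s$. For all $w\in H^s$, this gives the error equation

$$J''(u^*)[e,w]+\delta^{2s}(e^{(s)},w^{(s)})=-J_h'(u^*)w-\delta^{2s}(u^{*(s)},w^{(s)})+O(\delta^{2s}|w|_1).\tag{28}$$

**Step 5.** *A local estimate.* Let $L=\Lambda\delta\log(1/h)$, where the constant $\Lambda$ is chosen below. For $2L\le\tau\le1-2L$, we prove that

$$|e(\tau)|\le C\big(h^b+\delta M_\tau\big),\qquad M_\tau=\max_{|t-\tau|\le L}|e(t)|.\tag{29}$$

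Let $\Gamma$ be the matrix function on $R$ whose Fourier transform at frequency $x$ is $(R(\tau)+x^{2s}I)^{-1}$. It is a fundamental solution of $R(\tau)+(-1)^s(d/dt)^{2s}$. Diagonalize $R(\tau)$ and take residues. This shows that $\Gamma\in W^{2s-1,\infty}$ and that $|\Gamma^{(i)}(t)|\le C\exp(-c_1|t|)$ for $i<2s$, uniformly in $\tau$.

Choose a smooth function $\chi$, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. For a unit vector $a$, put

$$\gamma(t)=\chi\Big(\frac{t-\tau}L\Big)\,\delta^{-1}\Gamma\Big(\frac{t-\tau}\delta\Big)a .$$

Then $\delta^i\|\gamma^{(i)}\|_{0,1}\le C$ for $i<2s$.

The distribution $R\gamma+(-1)^s\delta^{2s}\gamma^{(2s)}$ is the point mass $a$ at $\tau$ plus two functions supported in $|t-\tau|\le L$. The first is $(R(t)-R(\tau))\gamma$, which has $L^1$ norm $O(\delta)$. The second collects the terms in which $\chi$ is differentiated. Its $L^1$ norm is $O(h^{c_1\Lambda/2})$, and this is $O(\delta)$ for $\Lambda=2/c_1$. Hence

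$$(R\gamma,e)+\delta^{2s}(\gamma^{(s)},e^{(s)})=a^Te(\tau)+O(\delta M_\tau).\tag{30}$$

We next correct $\gamma$ for the nonlocal part of $J''$. Integration by parts in the polarized form of (3) gives

$$J''(u^*)[w,\cdot]=(Rw+S\xi+B^T\pi,\cdot),$$

where $\xi=\xi[Bw]$ and

$$-\dot\pi=A^T\pi+Q\xi+S^Tw,\qquad\pi(1)=\varphi''(x^*(1))\xi(1).$$

Both $\xi$ and $\pi$ are bounded pointwise by $C\|w\|_{0,1}$. So $J''(u^*)[\gamma,\cdot]-(R\gamma,\cdot)$ is a functional on $L^2$ of norm at most $C$. By (3), there is a function $w_1$ with $\|w_1\|_{0,2}\le C$ such that $w=\gamma+w_1$ satisfies

$$J''(u^*)[w,\cdot]=(R\gamma,\cdot).$$

The pair $(\xi,\pi)$ belonging to this $w$ is bounded, and $w_1=-R^{-1}(S\xi+B^T\pi)$. Substituting for $w_1$, we see that $(\xi,\pi)$ solves a linear system with fixed smooth coefficients, forced by a smooth matrix times $\gamma$. Repeated differentiation gives

$$|w_1^{(j)}(t)|\le C\Big(1+\sum_{i<j}|\gamma^{(i)}(t)|\Big),\qquad0\le j\le2s.\tag{31}$$

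In particular, for $j<2s$ we have $\delta^j\|w^{(j)}\|_{0,1}\le C$, and $w^{(j)}$ is bounded at both endpoints.

Insert this $w$ in (28), and consider the right side first. By (24) with $K=2b<2s$,

$$|J_h'(u^*)w|\le C\big(h^b+(h/\delta)^{2b}\big)\le Ch^b.$$

After $s$ integrations by parts, $(u^{*(s)},w^{(s)})=O(1)$. By (19), the whole right side of (28) is $O(h^b)$.

The left side of (28) is the expression (30) plus $\delta^{2s}(e^{(s)},w_1^{(s)})$. Integrate this last term by parts $s$ times, moving the derivatives onto $w_1$. The boundary terms are $O(\delta^{2s})$ by (27) and (31). The integral is at most

$$C\delta^{2s}\Big(\|e\|_{0,\infty}+M_\tau\sum_{i<2s}\|\gamma^{(i)}\|_{0,1}\Big)\le C(\delta^{2s}+\delta M_\tau).$$

Since $a$ was arbitrary, (29) follows. We can now state the principal result.

**THEOREM 3.1.** *Assume* (A1) *and* (A2). *Let* (4) *be any zero-stable scheme of order $b\ge1$, started by* (17), *and fix an integer $s>b$. For small $h$, the penalized cost* (18) *has a strict local minimizer $u^h$, which is its only stationary point in the fixed neighborhood $U$ of $u^*$. There is a width $L_h=O(h^{b/(s+b)}\log(1/h))$ for which the following hold.*

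(i) *On $[0,1]$, $\ |u^h(t)-u^*(t)|\le Ch^{bs/(s+b)}$.*

(ii) *On $[L_h,1-L_h]$, $\ |u^h(t)-u^*(t)|\le Ch^b$.*

(iii) *The discrete state has error $O(h^b)$ at the grid points in $[L_h,1-L_h]$ and at $t=1$. In particular, $J_h(u^h)=J(u^*)+O(h^b)$.*

(iv) *On $[0,L_h]$, replace $u^h$ by the polynomial of degree at most $s+b$ that interpolates it at $jL_h$, $1\le j\le s+b+1$, and do likewise at the right endpoint. The resulting control has error $O(h^b)$ on all of $[0,1]$.*

*Proof.* Existence, uniqueness and (i) follow from Step 4.

Let $E_j$ be the maximum of $|e|$ over the points at distance at least $(j+1)L$ from both endpoints. Then $E_0\le C\delta^s$, and (29) gives $E_j\le C(h^b+\delta E_{j-1})$. Hence $E_b\le C(h^b+\delta^{s+b})\le Ch^b$. This is (ii), with $L_h=(b+1)L$.

For (iii), let $\psi$ be a fixed smooth function. The solution $w$ of $J''(u^*)[w,\cdot]=(\psi,\cdot)$ is smooth, by the differential system in Step 5. Inserting it in (28), and using (24) and (27), gives

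$$(\psi,e)=O(h^b).\tag{32}$$

The discrete state of $u^h$ is within $O(h^b)$ of its exact trajectory, and that trajectory equals $x^*+\xi[Be]+O(\delta^{2s})$. If $X$ is a fundamental matrix for $A$, then

$$\xi[Be](\tau)=X(\tau)\int_0^\tau X^{-1}Be\,dt.$$

For $\tau=1$, (32) applies directly. For $\tau\in[L_h,1-L_h]$, take a fixed smooth $\chi_0$ that equals 1 on $[0,\frac13]$ and 0 on $[\frac23,1]$. The indicator of $[0,\tau]$ is $\chi_0$ plus a bounded function supported in $[L_h,1-L_h]$. The two resulting integrals are $O(h^b)$ by (32) and (ii), respectively.

In (iv), the Lagrange polynomials are bounded on $[0,L_h]$, independently of $h$. The error is thus $O(h^b+L_h^{s+b+1})$, which is $O(h^b)$ by (19). □

The order in (i) always exceeds $b/2$, and it tends to $b$ as $s$ increases. The constants depend on $s$.

## 4. Examples and discussion of results

We return to the unpenalized problem of §2 and show that Theorem 2.1 cannot be improved by a different choice of scheme. Two scalar problems are used; the second is a test problem from [5].

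$$\text{(P0)}\qquad\text{minimize }\Big\{\int_0^1\big[\tfrac12u^2+x\big]dt:\ \dot x=u,\ x(0)=0\Big\},$$

$$\text{(P1)}\qquad\text{minimize }\Big\{\int_0^1\big[\tfrac12u^2+x^2\big]dt:\ \dot x=\tfrac12x+u,\ x(0)=1\Big\}.$$

The running cost is integrated by the scheme as an extra state. Both problems satisfy (A1) and (A2).

**The order barrier.** For a scheme of order $b\ge2$ that satisfies (W1) and (W2), define

$$\kappa=\sum_{m\in\mathcal M}\lambda_m^2/\omega_m .$$

This number is always positive. Indeed, let $m_0=\min\mathcal M$. If $m_0=0$, then $\lambda_0=\omega_0^2$, and otherwise $\lambda_{m_0}=-m_0\omega_{m_0}$. A sum of squares divided by weights also occurs in the third order Runge–Kutta conditions of [6], where the condition can be met by a choice of coefficients.

For (P1) we have $R=1$ and $g=2x^*(1)$. Moreover $x^*(1)\ne0$. Otherwise the linear system for the scalar state and its costate would have zero terminal data, contradicting $x(0)=1$.

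**THEOREM 4.1.** *Let the scheme satisfy* (W1) *and* (W2), *with $b\ge4$ and starting data accurate to order $b$. There is a smooth function $\psi$, independent of the scheme and vanishing on $[\frac12,1]$, such that for* (P1)

$$h\sum_{k\ge r}\psi(t_k)\big(v_k^h-u^*(t_k)\big)=4\kappa\,x^*(1)^2h^3+O(h^4).$$

*Hence the maximum control error on $[0,\frac12]$ is bounded below by a positive multiple of $h^3$ for small $h$.*

*Proof.* Take a smooth function $\chi$ that vanishes near 0 and equals 1 on $[\frac12,1]$. Put $\xi=\chi x^*$ and $w=\dot\xi-\frac12\xi$. Let $-\dot\pi=\frac12\pi+2\xi$ with $\pi(1)=0$, and set $\psi=w+\pi$. On $[\frac12,1]$, the functions $\xi,w,\pi$ are the optimal state, control and costate of (P1). So $\psi=0$ there.

By construction, $w$ solves the auxiliary problem obtained from (P1) by adding $-\psi(t)u$ to the integrand and setting $x(0)=0$. This problem has the same $R$ and $g$. We discretize it with exact starting data, which vanish for the state, control and cost. Time is carried as an extra state, which the scheme integrates exactly.

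Let $H$ be the constant Hessian of the discrete problem (P1), and let $\psi_k^h=\omega_m\psi(t_k)$. The auxiliary discrete cost is $\frac12\langle v,Hv\rangle-\langle\psi^h,v\rangle$. Its minimizer $w^h$ thus satisfies $Hw^h=\psi^h$, and Theorem 2.1 gives

$$w_k^h=w(t_k)-hg\lambda_m/\omega_m+O(\varepsilon_m).$$

For (P1) itself, $H(v^h-v^*)=-G(v^*)$. By the symmetry of $H$ and by (12),

$$\langle\psi^h,v^h-v^*\rangle=-\langle w^h,G(v^*)\rangle=-\langle w,G(v^*)\rangle+\kappa g^2h^3+O(h^4).$$

Since $J_h$ is quadratic,

$$2\langle w,G(v^*)\rangle=J_h(v^*+w)-J_h(v^*-w).$$

The function $w$ vanishes near 0, so the starting data are accurate to order $b$ for both controls $u^*\pm w$. The right side is therefore $J(u^*+w)-J(u^*-w)+O(h^b)$. This is $O(h^b)$, because $J$ is quadratic and stationary at $u^*$. Finally, $\omega_m-1$ is exponentially small in $N$ on the support of $\psi$. □

For the 4-point Adams–Moulton scheme, the nonzero $\lambda_m$ are $(81,-168,94,-8,1)/576$, and $\kappa\approx0.154$. This accounts for the third order convergence observed in [5].

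If the scheme has exact order $b\le3$, the rate $b$ in Theorem 2.1 is also exact. For the cost $\frac12\int(u-x)^2$ with $\dot x=x$ and $x(0)=1$, the discrete solution is $v_k=y_k$. The control error is then the integration error, which has exact order $b$ for exact starting values [8, Chap. 5].

**Necessity of the conditions.** Two degenerate cases are set aside. If $\rho$ and $\sigma$ have a common factor, it cancels from (5). If the elements of $\mathcal M$ have a common divisor $d>1$, then (6) links only grid points whose indices differ by multiples of $d$.

**THEOREM 4.2.** *Suppose that $\rho$ and $\sigma$ have no common zero and that $\gcd\mathcal M=1$. Suppose also that, for all small $h$, the discrete problem* (P0) *has a local minimizer, and that its maximum error over $k\ge r$ with $N-k\in\mathcal M$ tends to zero. Then* (W1) *and* (W2) *hold.*

*Proof.* By (6), the discrete cost is a constant plus

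$$h\sum_{m=0}^{N-r}\big[\tfrac12\omega_mv_{N-m}^2+h\omega_m^{(2)}v_{N-m}\big].$$

A local minimizer exists only if $\omega_m\ge0$, and $\omega_m^{(2)}=0$ whenever $\omega_m=0$. This is (W2). Since $\gcd\mathcal M=1$, the set $\mathcal M$ then contains all large integers.

The optimal control is $u^*(t)=t-1$, so the error at $m\in\mathcal M$ is exactly $-h\lambda_m/\omega_m$. Taking $m=N-r$, we see that convergence requires

$$\lambda_m/\omega_m=o(m).\tag{33}$$

Let $\zeta_j$ be the zeros of $\rho$ on the unit circle. By partial fractions, $\omega_m=P_m+O(\theta^m)$, where $P_m=\sum\gamma_j\zeta_j^m$ and every $\gamma_j$ is nonzero. Thus

$$\lambda_m=m\sum_j(\gamma_j^2-\gamma_j)\zeta_j^m+O(1).$$

Since the weights are bounded, (33) forces $\gamma_j=1$ for all $j$.

Suppose that some $\zeta\ne1$ is among the $\zeta_j$. Then so is $\bar\zeta$, and the trigonometric sum $T_m=P_m(1-\operatorname{Re}\zeta^m)$ has Cesàro mean zero. Because $T_m\ge-C\theta^m$, the mean of $|T_m|$ is zero too. Every coefficient of $T_m$ therefore vanishes. It follows that $P_m=0$ whenever $\zeta^m\ne1$.

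Choose $a\in\mathcal M$ with $\zeta^a\ne1$. Since $P_m$ has mean 1, there are infinitely many $i$ with $P_i\ge\frac12$. For these, $\zeta^i=1$, and so $P_{i+a}=0$. For large such $i$,

$$0<\omega_{i+a}\le C\theta^i,\qquad\omega^{(2)}_{i+a}\ge\omega_a\omega_i\ge\omega_a/4.$$

This contradicts (33), and (W1) follows. □

**Comparison of the two discretizations.** Without a penalty, integration order beyond 3 does not improve the worst case rate for the control, and several standard schemes fail altogether. With the penalty, zero-stability is the only requirement, and the interior rate is that of the integration scheme.

There are two costs. The end layers shrink to zero in width but contain a growing number of grid points, and the penalty worsens the conditioning of the discrete Hessian. All the estimates are asymptotic. No computations are reported here, and the best choice of $s$ at practical grid sizes has not been examined.
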